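\documentclass[reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Chaos, noise, and quantum advantage in data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of basis functions that quantum mechanical data assimilation (QMDA) needs to reproduce the exact filtering state of an ergodic system is determined to exponential order. It is compared with the number of components needed by any classical scheme that mixes a fixed set of probability measures. The starting point is that, under Gaussian observational noise of standard deviation $\sigma$, the mean density operator of QMDA is a Gaussian delay-coordinate kernel operator. We show that $n$ observations require $e^{ns+o(n)}$ basis functions, where $s$ is the von Neumann entropy rate of this kernel, and that eigenfunctions of a sum of delay kernels attain the bound. As $\sigma\to0$, $s$ tends to the Kolmogorov--Sinai entropy of the signal. As $\sigma\to\infty$, $s\sim v\log\sigma/(2\sigma^2)$, where $v$ is the mean variance of the signal conditional on the Pinsker factor. For every signal of positive entropy, the classical exponent is instead of order $1/\sigma$. In particular, over a horizon $n$ of order $\sigma^2$, QMDA needs polynomially many basis functions, whereas every such classical scheme needs $e^{c\sqrt n}$ components to reach the same accuracy in total variation. If either the noise or the entropy is absent, the quantum and classical exponents coincide.
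\end{abstract}

\maketitle

\section{Introduction}

Sequential data assimilation estimates the state of a partially observed dynamical system by alternately transporting a probability distribution with the dynamics and conditioning it on new observations \cite{LawEtAl15}. Any implementation must store that distribution using finitely many numbers. Many classical schemes do so by assigning non-negative weights to a fixed collection of cells, kernels, or training samples, which guarantees that the output is a probability measure.

Quantum mechanical data assimilation (QMDA), introduced by Giannakis \cite{Giannakis19}, obtains the same guarantee in another way. It represents the state by a density operator on the $L^2$ space of the invariant measure. The Koopman and measurement operators are compressed to an $L$-dimensional subspace, which can be spanned by eigenfunctions of a kernel on delay-coordinate space. Freeman et al.\ \cite{FreemanEtAl23} extended the method to general likelihoods, and argued that positivity-preserving discretization is easier in a non-commutative algebra than in a commutative one; see also Ref.~\cite{GiannakisMontgomery26}. The convergence results in these works take $L\to\infty$ for a fixed number of observations, and a recent comparison with a transfer-operator filter \cite{DonnoEtAl26} counts operations at a given $L$. This leaves a basic question: for a prescribed accuracy, does the quantum representation need fewer dimensions than a classical one?

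We show that the answer depends on chaos and noise together. For the noise-free, quantized observations of Ref.~\cite{Giannakis19}, QMDA saves nothing. For signals of zero entropy, both costs are subexponential in the number of observations. For every signal of positive entropy observed in sufficiently strong Gaussian noise, QMDA saves an exponential factor, and on a suitable time scale it replaces a stretched-exponential cost by a polynomial one. No smoothness, hyperbolicity, or mixing rate is assumed. The analysis rests on a link between two ingredients that play separate roles in Ref.~\cite{Giannakis19}: a delay-coordinate kernel is the expected value of the density operator.

The closest earlier results concern the sampling of correlated pairs of random variables. For independent repetitions, the classical cost is Wyner's common information \cite{Wyner75}, which for Gaussian pairs is of first order in the correlation coefficient \cite{YuTan22}. Quantum counterparts were studied in Refs.~\cite{AmbainisEtAl03,Winter05,JainEtAl12}. In particular, Ambainis et al.\ \cite{AmbainisEtAl03} obtained an exponential separation for sampling disjoint sets by truncating the square root of the joint distribution, and that is also the mechanism at work here. Our use of typical subspaces follows Refs.~\cite{Schumacher95,HiaiPetz91,BjelakovicEtAl04}. The entropy rate that appears is that of an operational partition in the sense of Ref.~\cite{AlickiEtAl96}; see also Ref.~\cite{Bach23} for entropies of kernel operators. Quantum memory advantages for predicting stochastic processes \cite{GuEtAl12} address a different task, since they do not estimate a given hidden state. To our knowledge, the dimension law for the recursive QMDA algorithm, its asymptotics in terms of the Pinsker factor, and the separation for all signals of positive entropy are new.

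Section~\ref{secSetup} defines the quantum and classical costs. Section~\ref{secKernel} relates the former to delay-coordinate kernels, and Section~\ref{secBaker} illustrates this for the baker's map. The two costs are compared in Section~\ref{secCompare}. Sections~\ref{secDiscussion} and~\ref{secConclusions} contain a discussion and conclusions. The three theorems behind these results are stated and proved in Appendices~\ref{appRank}--\ref{appCompare}.

\section{\label{secSetup}Quantum and classical representations of the posterior}

Let $\Phi$ be an invertible, measure-preserving map of a standard probability space $(M,\mu)$, all of whose positive powers are ergodic. The time-$\Delta t$ map of an ergodic flow has this property for all but countably many $\Delta t$. We write $Uf=f\circ\Phi$ for the Koopman operator and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The true trajectory is $x_t=\Phi^t(x_0)$, $t\in\mathbb Z$, with $x_0$ distributed according to $\mu$.

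Given the trajectory, the observations $y_1,y_2,\ldots$ are independent, and $y_t$ has density $y\mapsto\ell_y(x_t)$. We consider two models.
\begin{itemize}
\item \emph{Quantized observations.} There is a finite partition $\{M_i\}$ of $M$, and $\ell_i=1_{M_i}$, with $dy$ the counting measure.
\item \emph{Gaussian observations.} There is a bounded, real function $h$ on $M$, and $y_t=h(x_t)+\sigma z_t$, where $\sigma>0$ and the $z_t$ are independent standard normal variables.
\end{itemize}

Set $\psi_y=\ell_y^{1/2}$. Started from the stationary state, the infinite-dimensional QMDA state $\rho_t$ is the rank-one projection along the amplitude
\begin{equation}
\Psi_t=\psi_{y_t}U^*\Psi_{t-1},\qquad\Psi_0=1.
\end{equation}
Note that $|\Psi_t|^2$ is the joint density of $x_t$ and $y_1,\ldots,y_t$. Hence the record of observations has density $\|\Psi_t\|_\mu^2$, and the Bayesian posterior $p_t$ has density $|\Psi_t|^2/\|\Psi_t\|_\mu^2$.

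Now let $\Pi$ be the orthogonal projection onto an $L$-dimensional subspace $H_L\subset L^2(\mu)$ containing the constants. The finite-dimensional state $\hat\rho_t$ is the projection along
\begin{equation}\label{eqScheme}
\hat\Psi_t=\Pi\psi_{y_t}\Pi U^*\hat\Psi_{t-1},\qquad\hat\Psi_0=1.
\end{equation}
If $\hat\Psi_t=0$, we set $\hat\rho_t=\rho_0$. For quantized observations, \eqref{eqScheme} is the scheme of Ref.~\cite{Giannakis19}. The formulation in Refs.~\cite{FreemanEtAl23,GiannakisMontgomery26} uses $(\Pi\ell_y\Pi)^{1/2}$ in place of $\Pi\psi_y\Pi$. Our bounds for Gaussian observations hold for that rule too, as shown at the end of Appendix~\ref{appRank}.

Fix a tolerance $\delta\in(0,1)$. The \emph{quantum cost} $L_n$ is the least $L$ for which some $H_L$ gives
\begin{equation}
\err_t:=\tfrac12\E\|\hat\rho_t-\rho_t\|_1\le\delta\quad\text{for all }t\le n.
\end{equation}
This condition implies that the distribution on $M$ output by QMDA is, on average, within $\delta$ of $p_t$ in the total variation distance $\|p-p'\|_{\rm TV}=\sup_A|p(A)-p'(A)|$.

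The \emph{classical cost} $N_n$ is the least $N$ for which there are probability measures $\nu_1,\ldots,\nu_N$ on $M$ and weights $w_j(y_1,\ldots,y_n)\ge0$, summing to one, such that
\begin{equation}\label{eqClassical}
\E\Big\|\sum_{j=1}^Nw_j\nu_j-p_n\Big\|_{\rm TV}\le\delta.
\end{equation}
This class includes Ulam's method, Gaussian sums with fixed components, and reweighted kernel density estimates on a training set. The definitions favor the classical scheme. It need only be accurate at the final time, and its weights may be arbitrary measurable functions of the whole record, whereas QMDA must follow the recursion~\eqref{eqScheme}. Both $H_L$ and the $\nu_j$ may depend on $n$ and on the model.

\section{\label{secKernel}The mean state as a delay-coordinate kernel}

Consider the mean state $G_n=\E\rho_n$. The density of the record cancels the normalization of $\rho_n$, so $G_n$ is an integral operator with kernel
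\[
k_n(x,x')=\prod_{j=0}^{n-1}\int\psi_y(\Phi^{-j}x)\,\psi_y(\Phi^{-j}x')\,dy.
\]
For Gaussian observations, this becomes
\begin{equation}\label{eqKernel}
k_n(x,x')=\exp\left(-\frac{|h_n(x)-h_n(x')|^2}{8\sigma^2}\right),
\end{equation}
where $h_n=(h,h\circ\Phi^{-1},\ldots,h\circ\Phi^{-(n-1)})$ is the delay-coordinate map. Up to the variable bandwidth and Markov normalization employed there, this is the kernel from which Ref.~\cite{Giannakis19} learns its basis. The number of delays is the number of observations, and the noise sets the bandwidth.

Let $S(\rho)=-\tr\rho\log\rho$ be the von Neumann entropy, and define
\begin{equation}
s=\lim_{n\to\infty}S(G_n)/n.
\end{equation}
Theorem~\ref{thmRank} shows that, for either observation model and every $\delta\in(0,1)$,
\begin{equation}\label{eqRank}
L_n=e^{ns+o(n)}.
\end{equation}
The optimal exponent is attained by the constant function together with the leading eigenfunctions of
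\begin{equation}
\bar G_n=\sum_{t=1}^n(G_t+U^*G_{t-1}U),
\end{equation}
the sum of the mean analysis and forecast states.

To describe $s$ for Gaussian observations, recall that the Pinsker $\sigma$-algebra $\mathcal P$ consists of the sets $A$ for which the partition $\{A,A^c\}$ has zero entropy rate. Put
\begin{equation}
v=v(h)=\|h-\E(h\mid\mathcal P)\|_\mu^2.
\end{equation}
Thus, $v>0$ exactly when the signal $h(x_t)$ has positive Kolmogorov--Sinai entropy, and $v$ is the variance of $h$ if $\Phi$ is a K-system. By Theorem~\ref{thmEntropy}, $s$ tends to the entropy of the signal as $\sigma\to0$, while
\begin{equation}\label{eqAsymptotic}
s=(v+o(1))\frac{\log\sigma}{2\sigma^2},\qquad\sigma\to\infty.
\end{equation}
Noise therefore lowers the cost of QMDA, and to leading order the dynamics enters only through $v$.

\section{\label{secBaker}Illustration with the baker's map}

Let $\Phi$ be the baker's map, and let $h=\pm1$ on the left and right halves of the square. The values $h(x_t)$ are independent fair signs, and the posterior has density
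\[
\prod_{t=1}^n\big(1+\tanh(y_t/\sigma^2)\,h(x_t)\big).
\]
For each $A\subseteq\{1,\ldots,n\}$, the product $\prod_{t\in A}h(x_t)$, viewed as a function of $x_n$, is an eigenfunction of $G_n$ with eigenvalue
\[
\lambda^{|A|}(1-\lambda)^{n-|A|},\qquad\lambda=\tfrac12\big(1-e^{-1/(2\sigma^2)}\big).
\]
Hence $s=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$, in agreement with~\eqref{eqAsymptotic} for $v=1$.

Suppose that $n$ is a fixed multiple of $\sigma^2$. Then $n\lambda$ is bounded, and the polynomially many products of bounded degree carry most of the trace of $G_n$.

The following heuristic, made rigorous in Appendix~\ref{appCompare}, indicates why mixtures do worse. The posterior displaces the mean of the vector of signs by a distance of order one, in the direction of the data. A component with density at most $e^r$ can displace that mean by about $\sqrt r$, but only in a direction fixed in advance. Among $e^r$ fixed directions, the best has correlation about $\sqrt{r/n}$ with the data. One therefore needs $r\gtrsim\sqrt n$. Amplitudes avoid this obstruction because they can be superposed with either sign.

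\section{\label{secCompare}Comparison of the quantum and classical costs}

The behavior seen for the baker's map is general. Theorem~\ref{thmCompare} shows that whenever $v>0$ there are constants $c,C>0$ such that, for all $\sigma\ge2$ and $n\ge C\sigma^2$,
\begin{equation}\label{eqMain}
\log L_n\le C\,\frac{n\log\sigma}{\sigma^2},\qquad
c\,\frac n\sigma\le\log N_n\le C\,\frac n\sigma.
\end{equation}
Thus $N_n\ge L_n^{c'\sigma/\log\sigma}$ with $c'=c/C$, and no fixed power of the quantum cost bounds the classical one. At the horizon $n=\lceil C\sigma^2\rceil$, there are constants $a,b>0$ such that
\begin{equation}\label{eqSeparation}
L_n\le n^a,\qquad N_n\ge e^{b\sqrt n}.
\end{equation}
This is the scaling in which the distance in~\eqref{eqKernel} is averaged over the delay window, as in Ref.~\cite{DasGiannakis19}. Table~\ref{tableCosts} collects these results with the cases in which there is no advantage.

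\begin{table*}
\caption{\label{tableCosts}Classical and quantum costs of $n$ observations at a fixed tolerance. In the first row, $s$ is the Kolmogorov--Sinai entropy of the partition.}
\begin{tabular*}{\linewidth}{@{\extracolsep{\fill}}lll}
\hline
Observations & Classical, $\log N_n$ & Quantum, $\log L_n$\\
\hline
Quantized & $ns+o(n)$ & $ns+o(n)$\\
Gaussian, $v=0$, $\sigma$ fixed & $o(n)$ & $o(n)$\\
Gaussian, $v>0$, $n\to\infty$ and then $\sigma\to\infty$ & $\Theta(n/\sigma)$ & $(v+o(1))\,n\log\sigma/(2\sigma^2)$\\
Gaussian, $v>0$, $n=\lceil C\sigma^2\rceil$ & $\Theta(\sqrt n)$ & $O(\log n)$\\
\hline
\end{tabular*}
\end{table*}

The gap can never be more than exponential. Rounding the normalized amplitude to an $\eta$-net of the unit sphere of $H_L$, with $\eta\le1$, gives a classical scheme with at most $(3/\eta)^{2L}$ components and error at most $\delta+\eta$.

As an example, the physical measure of the Lorenz 63 system is mixing \cite{LuzzattoEtAl05} and has positive entropy \cite{AraujoEtAl09}. Suppose, as in Ref.~\cite{Giannakis19}, that some delay-coordinate map of $h$ is injective on the attractor. Then $h$ cannot be $\mathcal P$-measurable, so~\eqref{eqMain} and~\eqref{eqSeparation} apply.

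\section{\label{secDiscussion}Discussion}

The advantage established here concerns dimension. It does not rely on quantum hardware, since~\eqref{eqScheme} is a recursion for a vector in $\mathbb C^L$. It measures the price of enforcing positivity through non-negative weights instead of through the squaring of an amplitude. Schemes with signed weights, or with components that move with the data, lie outside the lower bound. We have also assumed exact operators, and do not estimate the amount of training data needed to learn them.

The use of total variation is essential. Let $\{\phi_j\}$ be an orthonormal basis of $H_L$. Every density output by QMDA is at most $L$ times the probability density $L^{-1}\sum_j|\phi_j|^2$. Importance sampling with $N$ draws from the latter therefore recovers the QMDA expectation of any one function $f$, chosen in advance, with mean square error at most $4L\|f\|_\infty^2/N$ \cite{AgapiouEtAl17}. The separation is thus a statement about the posterior as a whole. The event that witnesses it is nevertheless simple: the innovations of the estimated trajectory should correlate with the observations.

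\section{\label{secConclusions}Conclusions}

We have shown that the dimension required by QMDA is governed by the entropy of a delay-coordinate kernel, and that such kernels supply a basis with the optimal exponent. For every signal of positive entropy in strong noise, this dimension is exponentially smaller than that of any mixture of fixed probability measures with the same accuracy. This gives a quantitative reason for discretizing a filter at the level of density operators.

Our estimates determine the classical exponent only up to constant factors, and they separate it from $s$ only for large $\sigma$. We do not know whether, for uniformly hyperbolic systems, the advantage persists at every positive noise level.

\appendix

\section{\label{appRank}Growth rate of the quantum cost}

Let $\Y=L^2(dy)$ be the $L^2$ space of one observation. We regard $\Psi_t$ and $\hat\Psi_t$ as vectors in $L^2(\mu)\otimes\Y^{\otimes t}$, with norm $\|\cdot\|$. The map $\psi:f\mapsto\psi_yf$ is an isometry from $L^2(\mu)$ into $L^2(\mu)\otimes\Y$, so $\|\hat\Psi_t\|\le\|\Psi_t\|=1$. The trace distance of two pure states is the sine of the angle between them, which for a given record is at most $\|\hat\Psi_t-\Psi_t\|_\mu/\|\Psi_t\|_\mu$. By the Cauchy--Schwarz inequality,
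\begin{equation}\label{eqErr}
\err_t\le\|\hat\Psi_t-\Psi_t\|.
\end{equation}

Let $\chi(x)\in\Y$ be the unit vector $y\mapsto\psi_y(x)$, and write $[u]$ for the projection along a unit vector $u$. The two partial traces of $[\Psi_n]$ are $G_n$ and
\[
\tau_n=\E[\chi(x_1)\otimes\cdots\otimes\chi(x_n)],
\]
so these operators have the same nonzero eigenvalues. For Gaussian observations, the generating function of the Hermite polynomials shows that $\chi(x)$ is the coherent state
\begin{equation}\label{eqCoherent}
|\alpha\rangle=e^{-\alpha^2/2}\sum_{a\ge0}\frac{\alpha^a}{\sqrt{a!}}\,e_a,\qquad\alpha=\frac{h(x)}{2\sigma},
\end{equation}
in an orthonormal basis $\{e_a\}$ of Hermite functions. The squared coefficients form a Poisson distribution of mean $\alpha^2$.

We write $S$ also for Shannon entropy, and use the following standard facts \cite{OhyaPetz93}. Von Neumann entropy is subadditive. It is at most the entropy of the diagonal in any orthonormal basis, and at most the entropy of the weights in any decomposition into pure states. A distribution on $\mathbb N_0$ with mean $m$ has entropy at most
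\[
g(m)=(1+m)\log(1+m)-m\log m.
\]
It follows that $S(\tau_n)$ is finite and subadditive in $n$, so $s$ exists and equals $\inf_nS(\tau_n)/n$.

\begin{thm}\label{thmRank}
For either observation model and every $\epsilon>0$, the following hold as $n\to\infty$.

(i) If $H_L$ contains the constants and $\lceil e^{n(s+\epsilon)}\rceil$ leading eigenfunctions of $\bar G_n$, then $\max_{t\le n}\err_t\to0$.

(ii) For any subspaces $H_L$ with $L\le e^{n(s-\epsilon)}$, $\err_n\to1$.

In particular, \eqref{eqRank} holds for every $\delta\in(0,1)$.
\end{thm}

The scheme projects $2n$ times, so we need an estimate in which the discarded probability is counted only once. For a nonzero, finite-dimensional subspace $V\subseteq\Y^{\otimes n'}$ and $0\le t\le n'$, let $V_t$ be the smallest closed subspace of $\Y^{\otimes t}$ with $V\subseteq V_t\otimes\Y^{\otimes(n'-t)}$. Call $\max_t\dim V_t$ the \emph{width} of $V$, and $\tr(P\tau_{n'})$ its \emph{mass}, where $P$ projects onto $V$.

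\begin{lem}\label{lemWidth}
Let $n\le n'$ and $0<\eta\le1$. Suppose that $V$ has width at most $R$ and mass at least $1-\eta$.

(a) The $R$ largest eigenvalues of $G_n$ sum to at least $1-\eta$.

(b) If $H_L$ contains the constants and $L'\ge8n^3R/\eta^2$ leading eigenfunctions of $\bar G_n$, then $\|\hat\Psi_t-\Psi_t\|\le3\sqrt\eta$ for all $t\le n$.
\end{lem}

\begin{proof}
Let $P_t$ project onto $V_t$. Minimality gives $P_t\le P_{t-1}\otimes I$. Since $P\le P_t\otimes I$, we also have
\[
\|P_t\Psi_t\|^2=\tr(P_t\tau_t)\ge1-\eta.
\]
Taking $t=n$, Claim (a) follows from Ky Fan's maximum principle.

For (b), note that $\tr\bar G_n=2n$, so $(I-\Pi)\bar G_n(I-\Pi)$ has norm at most $2n/L'$. Let $u\in\Y^{\otimes t}$ be a unit vector and $f=\int\bar u\,\Psi_t\,dy_1\cdots dy_t$. Then $|\langle\phi,f\rangle|^2\le\langle\phi,G_t\phi\rangle$ for every $\phi$. As $G_t\le\bar G_n$ for $1\le t\le n$, we get $\|(I-\Pi)f\|_\mu^2\le2n/L'$. Summing over an orthonormal basis of $V_t$ yields
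\[
\|(I-\Pi)P_t\Psi_t\|\le\sqrt{2nR/L'}\le\eta/(2n).
\]
The inequality $U^*G_{t-1}U\le\bar G_n$ gives the same bound for $\|(I-\Pi)U^*P_{t-1}\Psi_{t-1}\|$. Next, write
\begin{align*}
\Psi_t-\hat\Psi_t={}&(I-\Pi)\Psi_t+\Pi\psi(I-\Pi)U^*\Psi_{t-1}\\
&+\Pi\psi\Pi U^*(\Psi_{t-1}-\hat\Psi_{t-1}),
\end{align*}
and apply $P_t=P_t(P_{t-1}\otimes I)$. The projection $P_{t-1}$ acts only on earlier observations, and commutes with $\Pi$, $\psi$, and $U^*$. Hence $d_t=\|P_t(\Psi_t-\hat\Psi_t)\|$ satisfies $d_t\le d_{t-1}+\eta/n$, and so $d_t\le\eta$.

It follows that $\|P_t\hat\Psi_t\|^2\ge1-3\eta$. Because $\|\hat\Psi_t\|\le1$, this implies $\|(I-P_t)\hat\Psi_t\|^2\le3\eta$. Therefore,
\[
\|\Psi_t-\hat\Psi_t\|^2\le\eta^2+(\sqrt\eta+\sqrt{3\eta})^2\le9\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmRank}]
We use a block measurement, as in Refs.~\cite{HiaiPetz91,BjelakovicEtAl04}. Fix $\epsilon'>0$ and $k$ with $S(\tau_k)<k(s+\epsilon')$. We claim that $\Y^{\otimes k}$ has an orthonormal basis $\{u_b\}$ with two properties: the distribution $q_b=\langle u_b,\tau_ku_b\rangle$ satisfies $S(q)<k(s+\epsilon')$, and every $u_b$ has Schmidt rank at most some $R_0<\infty$ across every cut.

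For quantized observations, take an eigenbasis of $\tau_k$. For Gaussian observations, let $F$ project onto the span of the vectors $e_{a_1}\otimes\cdots\otimes e_{a_k}$ with all $a_i<d$. Diagonalize $F\tau_kF$ on that span, and complete the basis by the remaining product vectors, so that $R_0=d^k$. As $d\to\infty$, the eigenvalues of $F\tau_kF$ increase to those of $\tau_k$. Their contribution to $S(q)$ tends to $S(\tau_k)$ by dominated convergence. The remaining contribution tends to zero, being a tail of the finite entropy of the diagonal of $\tau_k$ in the product basis. This proves the claim.

Given $x_0$, draw $b_1,b_2,\ldots$ independently, with $b_i=b$ having probability
\[
|\langle u_b,\chi(x_{(i-1)k+1})\otimes\cdots\otimes\chi(x_{ik})\rangle|^2.
\]
This process is stationary with marginal $q$. It is ergodic, being a factor of the product of $\Phi^k$ with an independent, identically distributed sequence. Thus $\Lambda_m=-\sum_{i\le m}\log q_{b_i}$ satisfies $\Lambda_m/m\to S(q)$ in $L^1$.

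Put $m=\lceil n/k\rceil$. At most $e^r$ words $(b_1,\ldots,b_m)$ have $\Lambda_m\le r$. The corresponding vectors $u_{b_1}\otimes\cdots\otimes u_{b_m}$ span a subspace of width at most $R_0e^r$ and mass $\mathbb P(\Lambda_m\le r)$. Take $\epsilon'=\epsilon/3$ and $r=n(s+2\epsilon')$. The mass then tends to one, and Lemma~\ref{lemWidth}(b) with any fixed $\eta$, together with~\eqref{eqErr}, proves (i).

For (ii), let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G_n$, and let $J_n$ be a random index with $\mathbb P(J_n=j)=\lambda_j$. By Lemma~\ref{lemWidth}(a), $\mathbb P(J_n\le R_0e^r)\ge\mathbb P(\Lambda_m\le r)$ for all $r$. That is, $\log J_n$ is stochastically dominated by $\Lambda_m+\log R_0$. Since $\epsilon'$ is arbitrary,
\[
\E(n^{-1}\log J_n-s)_+\to0.
\]
On the other hand, Gibbs' inequality with the weights $j^{-\beta}/\zeta(\beta)$ gives $S(G_n)\le\beta\,\E\log J_n+\log\zeta(\beta)$ for every $\beta>1$. Hence $\liminf n^{-1}\E\log J_n\ge s$. Together, these statements show that $n^{-1}\log J_n\to s$ in $L^1$. Finally, $\tr(\Pi\hat\rho_n)=1$ implies
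\begin{equation}\label{eqLower}
1-\err_n\le\tr(\Pi G_n)\le\mathbb P(J_n\le L),
\end{equation}
and the right-hand side tends to zero if $L\le e^{n(s-\epsilon)}$.
\end{proof}

It remains to treat the rule $(\Pi\ell_y\Pi)^{1/2}$ for Gaussian observations. The bound~\eqref{eqLower} does not depend on the rule. For the upper bounds, divide $[-\|h\|_\infty,\|h\|_\infty]$ into $m$ equal intervals with preimages $A_i$, and enlarge $H_L$ to $\sum_i1_{A_i}H_L$. Lemma~\ref{lemWidth} still applies, and $\Pi$ now commutes with every $1_{A_i}$. On the $i$-th summand, both $\Pi\psi_y\Pi$ and $(\Pi\ell_y\Pi)^{1/2}$ lie between $\inf_{A_i}\psi_y$ and $\sup_{A_i}\psi_y$. The largest of these oscillations has $L^2(dy)$ norm $O(1/m)$, uniformly for $\sigma$ bounded away from zero. Both rules define contractions into $H_L\otimes\Y$, so their amplitudes differ by $O(n/m)$ up to time $n$. Running the original construction at tolerance $\delta/2$ and enlarging $L$ by a factor $O(n/\delta)$ therefore suffices. This affects~\eqref{eqRank} and~\eqref{eqMain} only through the constants.

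\section{\label{appEntropy}Dependence of the exponent on the noise}

We use two consequences of the monotonicity of relative entropy \cite{OhyaPetz93}. The first is Holevo's bound on the mutual information,
\begin{equation}\label{eqHolevo}
I(x_n;y_1,\ldots,y_n)\le S(\tau_n).
\end{equation}
The second is that random density operators $\omega,\omega'$ whose means have finite entropy satisfy
\begin{equation}\label{eqConcave}
S(\E(\omega\otimes\omega'))\ge S(\E\omega)+\E S(\omega').
\end{equation}
We also use the fact that the remote past of a finite-valued process $f(x_t)$ is contained in $\mathcal P$ \cite{RokhlinSinai61}.

\begin{thm}\label{thmEntropy}
For Gaussian observations, $s$ is non-increasing in $\sigma$, satisfies $s\le g(v/(4\sigma^2))$, and obeys~\eqref{eqAsymptotic}. Consequently, at every noise level, $s>0$ if and only if $v>0$. As $\sigma\to0$, $s$ tends to the Kolmogorov--Sinai entropy of the process $h(x_t)$.
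\end{thm}

\begin{proof}
For a bounded, real function $f$, let $s(f)$ be the entropy rate obtained by taking $\chi(x)$ to be the coherent state $|f(x)\rangle$. Thus $s=s(h/(2\sigma))$. By the facts listed in Appendix~\ref{appRank}, $s(f)\le g(\|f\|_\mu^2)$. If $f$ is finite-valued, $s(f)$ is also at most the entropy rate of $f(x_t)$. Moreover, for $0<\theta<1$,
\begin{equation}\label{eqSplit}
s(\sqrt\theta f+\sqrt{1-\theta}f')\le s(f)+s(f').
\end{equation}
Indeed, the mean of the product of the states for $f$ and $f'$ has entropy rate at most $s(f)+s(f')$. A rotation of $\mathbb R^2$ acts unitarily on $\Y\otimes\Y$, and sends $|\alpha\rangle\otimes|\alpha'\rangle$ to a product of coherent states whose first factor is $|\sqrt\theta\alpha+\sqrt{1-\theta}\alpha'\rangle$. Apply it at each time, and then use~\eqref{eqConcave}. Taking $f'=0$ in~\eqref{eqSplit} proves monotonicity in $\sigma$.

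\emph{Upper bound.} If $f_0$ is finite-valued and $\mathcal P$-measurable, all its multiples have zero entropy rate. Thus~\eqref{eqSplit} gives $s(f)\le g(\|f-f_0\|_\mu^2/\theta)$. Letting $f_0\to\E(f\mid\mathcal P)$ and $\theta\to1$, we find $s(f)\le g(v(f))$. Since $g(m)\sim m\log(1/m)$ as $m\to0$, this includes the upper half of~\eqref{eqAsymptotic}.

\emph{Lower bound.} First let $f$ be finite-valued, and consider the states associated with $\epsilon f$. Let $\mathcal F$ be generated by $f(x_t)$, $t\le0$. In~\eqref{eqConcave}, take $\omega$ to be the pure state for times $1-n,\ldots,0$, and $\omega'$ the conditional expectation, given $\mathcal F$, of the pure state for times $1,\ldots,k$. Then $S(\tau_{n+k})\ge S(\tau_n)+\E S(\omega')$ for all $n$, so
\[
k\,s(\epsilon f)\ge\E S(\omega').
\]
Put $\Delta=1-\tr\omega'^2$. Since $|\langle\alpha|\alpha'\rangle|^2=e^{-(\alpha-\alpha')^2}$, for fixed $k$ we have
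\[
\Delta=2\epsilon^2\sum_{t=1}^k\var(f(x_t)\mid\mathcal F)+O(\epsilon^4),
\]
uniformly in the past. The largest eigenvalue $\lambda$ of $\omega'$ satisfies $\lambda^2\le1-\Delta\le\lambda$. The other eigenvalues therefore have sum between $\Delta/2$ and $\Delta$, so $S(\omega')\ge(\Delta/2)\log(1/\Delta)$. As $\Delta=O(\epsilon^2)$, we obtain
\[
\liminf_{\epsilon\to0}\frac{s(\epsilon f)}{\epsilon^2\log\epsilon^{-2}}\ge\frac1k\sum_{t=1}^k\E\var(f(x_t)\mid\mathcal F).
\]
By stationarity and reverse martingale convergence, the summands tend to the mean variance of $f$ conditional on its remote past. This is at least $v(f)$, and so is the left-hand side.

To pass to $h$, use~\eqref{eqSplit} in the form
\[
s(\epsilon\sqrt\theta f)\le s(\epsilon h)+g\left(\frac{\theta\epsilon^2\|f-h\|_\mu^2}{1-\theta}\right).
\]
Divide by $\epsilon^2\log\epsilon^{-2}$, and let $\epsilon\to0$, $f\to h$ in $L^2(\mu)$, and $\theta\to1$, in that order. With $\epsilon=1/(2\sigma)$, this completes the proof of~\eqref{eqAsymptotic}.

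\emph{Small noise.} The entropy of $h(x_t)$ is the supremum of the entropy rates of its quantizations $\bar h(x_t)$ by finitely many intervals whose endpoints have zero probability. By~\eqref{eqSplit}, $s(\epsilon h)$ is at most the entropy rate of $\bar h(x_t)$ plus $g(2\epsilon^2\|h-\bar h\|_\mu^2)$. Refining $\bar h$ shows that $s$ never exceeds the supremum. Conversely, by~\eqref{eqHolevo}, $s$ is at least the entropy rate of $\bar h(x_t)$ minus the conditional entropy of $\bar h(x_1)$ given $y_1$. The latter vanishes as $\sigma\to0$ by Fano's inequality.
\end{proof}

\section{\label{appCompare}Separation from classical schemes}

\begin{thm}\label{thmCompare}
Fix $\delta\in(0,1)$.

(i) For quantized observations, $N_n\le L_n\le2nN_n+1$.

(ii) For Gaussian observations with $v=0$ and any fixed $\sigma$, both $L_n$ and $N_n$ are $e^{o(n)}$.

(iii) For Gaussian observations with $v>0$, there are $c,C>0$, depending only on $\Phi$, $\mu$, $h$, and $\delta$, such that~\eqref{eqMain} holds for all $\sigma\ge2$ and $n\ge C\sigma^2$.
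\end{thm}

The classical lower bound uses the following estimate, whose first step is the Gaussian linearization of Ref.~\cite{HsuEtAl12}.

\begin{lem}\label{lemQuadratic}
Let $\xi$ be a random vector in $\mathbb R^n$ with $\E e^{u\cdot\xi}\le e^{|u|^2/2}$ for all $u$. Let $r\ge1$, and let $\mathbb P'\le e^{r-1}\mathbb P$ be a measure of total mass at most one. Then, for every positive-semidefinite matrix $\Sigma$,
\[
\int\xi^\top\Sigma\xi\,d\mathbb P'\le2\tr\Sigma+4r\|\Sigma\|.
\]
\end{lem}

\begin{proof}
We may assume $\|\Sigma\|=1$. Put $Z=\xi^\top\Sigma\xi/4$, and let $\zeta$ be an independent standard normal vector. Then
\begin{align*}
\E e^Z&=\E e^{\xi\cdot\Sigma^{1/2}\zeta/\sqrt2}\le\E e^{\zeta^\top\Sigma\zeta/4}\\
&=\det(I-\Sigma/2)^{-1/2}\le e^{\tr\Sigma/2}.
\end{align*}
Integrating $Z\le a+e^{Z-a}$ with $a=r-1+\tr\Sigma/2$ gives $\int Z\,d\mathbb P'\le a+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmCompare}]
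Write $y=(y_1,\ldots,y_n)$, and let $\mathsf P$ be the joint law of $(x_n,y)$.

\emph{Quantized observations.} The posterior is $\mu$ conditioned on the set $A_y$ of states compatible with the record, and these sets partition $M$. For a classical scheme, the error on record $y$ is at least $1-m_y$, where $m_y=\max_j\nu_j(A_y)$. Since $m_y\le1$ and $\sum_ym_y\le N$, condition~\eqref{eqClassical} forces the $N$ most probable records to have total probability at least $1-\delta$. Their posteriors then form an admissible scheme. Hence $N_n$ is the least number of records with that total probability.

The nonzero eigenvalues of $G_n$ are the numbers $\mu(A_y)$, so~\eqref{eqLower} gives $L_n\ge N_n$. Conversely, let $H_L$ be spanned by $1$ and the functions $U^*\Psi_{t-1}$ and $\Psi_t$, $t\le n$, for these $N_n$ records. The recursion~\eqref{eqScheme} is exact on them, which proves (i).

From now on the observations are Gaussian. We put $B=\|h\|_\infty$ and $X=(h(x_1),\ldots,h(x_n))$, so that $y=X+\sigma z$.

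\emph{Quantum upper bound.} Suppose $v>0$. Put $\eta=\delta^2/9$ and $K=\lceil nB^2/(4\sigma^2\eta)\rceil$. Let $V$ be spanned by the vectors $e_{a_1}\otimes\cdots\otimes e_{a_n}$ with $\sum_ta_t\le K$. By~\eqref{eqCoherent} and Markov's inequality, $V$ has mass at least $1-\eta$. Its width is
\[
\binom{n+K}{K}\le\big(e(1+n/K)\big)^K.
\]
For $\sigma\ge2$ and $n\ge\sigma^2$, we have $K=O(n/\sigma^2)$, $n/K=O(\sigma^2)$, and
\[
\log n=\log(n/\sigma^2)+2\log\sigma=O(n\sigma^{-2}\log\sigma).
\]
Lemma~\ref{lemWidth}(b) and~\eqref{eqErr} now give the first bound in~\eqref{eqMain}. When $v=0$, the assertion about $L_n$ in (ii) follows from Theorems~\ref{thmRank} and~\ref{thmEntropy}.

\emph{Classical upper bound.} We apply the soft covering argument of Refs.~\cite{Wyner75,Cuff13}. For $0<\theta<1$, split the noise into independent parts,
\[
y'=X+\sigma\sqrt\theta\,z',\qquad y=y'+\sigma\sqrt{1-\theta}\,z''.
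\]
Given $y'$, the law of $(x_n,y)$ is a product $\nu_{y'}\otimes Q_{y'}$. Let $\varrho_{y'}$ be its density relative to $\mathsf P$, and put $\varrho=\varrho_{y'}(x_n,y)$. Then
\[
\mathcal I:=\E\log\varrho=I(y';x_n)-\tfrac n2\log(1-\theta),
\]
and $\E(\log\varrho)_+\le\mathcal I+1$.

Draw $N$ independent copies of $y'$, and let $\tilde{\mathsf P}$ be the average of the corresponding product measures. Split each density according to whether it exceeds a level $T$. The part below $T$ has pointwise variance at most $T$, because $\varrho_{y'}$ averages to one over $y'$. The part above $T$ has mean integral $\mathbb P(\varrho>T)$. Consequently,
\[
\E\|\tilde{\mathsf P}-\mathsf P\|_{\rm TV}\le\mathbb P(\varrho>T)+\tfrac12\sqrt{T/N}.
\]
With $\log T=4(\mathcal I+1)/\delta$ and $N=\lceil4T/\delta^2\rceil$, some draw has error at most $\delta/2$. Under $\tilde{\mathsf P}$, the law of $x_n$ given $y$ is a mixture of $N$ fixed measures. Replacing the $y$-marginal of $\tilde{\mathsf P}$ by the true one adds at most $\delta/2$ to the error. Thus $\log N_n\le C_\delta(\mathcal I+1)$, with $C_\delta$ depending only on $\delta$.

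The capacity bound for the Gaussian channel gives $I(y';x_n)\le nB^2/(2\theta\sigma^2)$. Choosing $\theta=1/\sigma$ proves the last bound in~\eqref{eqMain}. If $v=0$, then $I(y';x_n)=o(n)$ for each fixed $\theta$, by~\eqref{eqHolevo} and Theorem~\ref{thmEntropy} at noise level $\sigma\sqrt\theta$. Letting $\theta\to0$ after $n\to\infty$ completes the proof of (ii).

\emph{Classical lower bound.} Since $v>0$, there is a level $a$ with $\{h>a\}\notin\mathcal P$. The binary process $\beta_t=1_{\{h(x_t)>a\}}$ has positive entropy, so its innovations
\[
D_t=\beta_t-\E(\beta_t\mid\beta_{t-1},\beta_{t-2},\ldots)
\]
are not almost surely zero. As $\E D_t=0$, they are positive with positive probability. The product $D_t(h(x_t)-a)$ is non-negative, and it is positive whenever $D_t>0$. Therefore,
\[
\kappa:=\E\big(D_th(x_t)\big)>0.
\]
The vector $D=(D_1,\ldots,D_n)$ is a function of $x_n$. Its entries are martingale differences bounded by one, so Hoeffding's lemma gives $\E e^{u\cdot D}\le e^{|u|^2/2}$.

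Put $\gamma=(1-\delta)/4$. In $D\cdot y=D\cdot X+\sigma D\cdot z$, the first term divided by $n$ tends to $\kappa$ by the ergodic theorem. The second has mean zero and variance at most $\sigma^2n$. Hence, if $C$ is large and $n\ge C\sigma^2$,
\begin{equation}\label{eqCorrelation}
\mathsf P(D\cdot y\ge\kappa n/2)\ge1-\gamma.
\end{equation}

Now take any scheme satisfying~\eqref{eqClassical}. Let $\pi_j=\E w_j$, and let $Q_j$ be the law of $y$ reweighted by $w_j/\pi_j$, omitting indices with $\pi_j=0$. Then $\hat{\mathsf P}=\sum_j\pi_j\nu_j\otimes Q_j$ is within $\delta$ of $\mathsf P$. By the Lebesgue decomposition and Markov's inequality, there is a set $A$ with $\mu(A)\ge1-\gamma$ on which $\sum_j\pi_j\nu_j\le\mu/\gamma$. By~\eqref{eqCorrelation}, the event
\[
\Omega=\{x_n\in A,\ D\cdot y\ge\kappa n/2\}
\]
has $\hat{\mathsf P}(\Omega)\ge1-2\gamma-\delta=2\gamma$. Components with $\pi_j<\gamma/N$ contribute at most $\gamma$ to this probability. So there is a $j$ with $\pi_j\ge\gamma/N$ and $(\nu_j\otimes Q_j)(\Omega)\ge\gamma$.

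Set $r=1+\log(N/\gamma^2)$, so that $1_A\nu_j\le e^{r-1}\mu$ and $w_j/\pi_j\le e^{r-1}$. Let $\Sigma=\int yy^\top dQ_j$. Apply Lemma~\ref{lemQuadratic} to $z$ and the measure $(w_j/\pi_j)\mathbb P$, first with the identity matrix and then with rank-one projections. Since $|X|^2\le B^2n$, this gives
\begin{align*}
\tr\Sigma&\le2B^2n+2\sigma^2(2n+4r),\\
\|\Sigma\|&\le2B^2n+2\sigma^2(2+4r).
\end{align*}
Apply the lemma once more, now to $D$ and $1_A\nu_j$. Because $\nu_j\otimes Q_j$ is a product measure,
\begin{align*}
\tfrac14\gamma\kappa^2n^2&\le\int_A\int(D\cdot y)^2\,dQ_j\,d\nu_j=\int_AD^\top\Sigma D\,d\nu_j\\
&\le2\tr\Sigma+4r\|\Sigma\|\\
&\le C_1(\sigma^2n+nr+\sigma^2r^2),
\end{align*}
where $C_1$ depends only on $B$.

For $n\ge C\sigma^2$ with $C$ large, the term $C_1\sigma^2n$ is at most half of the left-hand side. One of the other two terms is then at least $\gamma\kappa^2n^2/16$. In either case $r\ge c_1n/\sigma$, with $c_1>0$ independent of $n$ and $\sigma$. Finally, $n/\sigma\ge2C$, so a further increase of $C$ gives
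\[
\log N=r-1+2\log\gamma\ge c_1n/(2\sigma).
\]
This is the remaining inequality in~\eqref{eqMain}.
\end{proof}

\end{document}
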